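# Optimal rates for separating a spatial stochastic trend with jump innovations from stationary noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A field $Z=\mu+\varepsilon+\delta$ is observed at $n$ random sites of a cube in $\mathbb R^d$. The trend $\mu$ is a moving average of white noise with a known B-spline kernel of degree $k$ and sufficiently small knot spacing. The noise $\varepsilon$ is stationary and Gaussian, with range $1/N$ and spectral decay of order $q$, and $\delta$ is Gaussian measurement error. It has been suggested that accuracy in this model is governed by an effective sample size, whether the trend is deterministic or stochastic, Gaussian or not. We show that this fails for pure jump innovations that are stable-like of index $\alpha\in(0,2)$.

For fixed $N$, the trend is consistently estimable in the interior of the cube if and only if $q>2k+1$. Up to logarithmic factors, the smallest mean squared error is then
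$$n^{-(1-\alpha/2)\{1-(2k+1)/q_*\}},\qquad q_*=\min(q,\,2k+1+2/\alpha),$$
in every dimension. No linear estimator is consistent, and no estimator is uniformly consistent over deterministic trends built from the same kernel. For symmetric innovations, an estimator that knows neither their law nor the noise covariance attains this rate in probability. When $N$ grows, with $N^d\le n$, we find the optimal rate for all $N$ if $d=1$, and outside an intermediate range if $d\ge2$.

**Keywords:** spatial process; stochastic trend; Lévy noise; infill asymptotics; effective sample size; bandwidth selection

## 1 Introduction

Let $D=[0,1]^d$, and suppose that a spatial process is recorded at sites $S_1,\dots,S_n\in D$ according to
$$Z_i=\mu(S_i)+\varepsilon(S_i)+\delta_i,\qquad i=1,\dots,n.\tag{1}$$
Here $\mu$ is a random trend, $\varepsilon$ is a centered stationary field with covariance function $\gamma(N\,\cdot)$, and the $\delta_i$ are i.i.d. measurement errors. The three components and the sites are independent. We ask how well any procedure can separate $\mu$ from $\varepsilon$.

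For a deterministic trend, the correlation range sets a limit. If $N$ is fixed, even a constant mean cannot be estimated consistently (Lahiri 1996, Stein 1999). The theory of smoothing therefore lets the range shrink or the domain grow; see Opsomer et al. (2001) and Kurisu & Matsuda (2024).

For stochastic trends in time series, Burman & Shumway (2009) showed that a penalized least squares smoother behaves as it would for a fixed trend of suitable smoothness. Hyun, Burman & Paul (2018) introduced the spatial trend studied here and analyzed the local linear estimator. They concluded that the rate is set by an effective sample size, that Gaussianity of the innovations is inessential for their estimator, and that treating the trend as stochastic rather than deterministic appears to make no difference. They write the effective sample size as $\min(n,N)$. With the above parametrization in $\mathbb R^d$, a change of variables makes it $\min(n,N^d)$.

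This paper shows that none of these conclusions extends from linear smoothers to optimal estimators. We keep the kernel and the covariance of the trend, but let the innovations consist of infinitely many small jumps. Each jump leaves a weak singularity in $\mu$, and that singularity determines the jump's entire contribution to the trend. The large scale behavior of $\mu$ can thus be reconstructed from the small scale behavior of the data. We determine when this is possible with $N$ fixed, and obtain the optimal rate up to logarithms (Theorem 1). Theorem 2 treats growing $N$, Theorem 3 gives the comparison with linear, Gaussian and deterministic formulations, and Theorem 4 gives a data-driven procedure. The precise assumptions are (A1)–(A4) below.

Lévy-driven signals and fields are discussed by Unser & Tafti (2014) and Bolin (2014). The closest precedent for our result is the separation of jumps from Brownian motion in high frequency time series (Aït-Sahalia 2004, Mancini 2009). In particular, González Cázares & Ivanovs (2021) recover both parts of a Lévy process from exact equispaced observations, at a rate determined by the jump activity. That sparsity can restore a missing frequency band is also classical (Donoho & Stark 1989). In (1), however, there are no independent increments to threshold, and the singularities overlap. Moreover, the noise may have more power than the trend at every frequency. Our upper bound needs a stability inequality for knots that are not separated, together with cancellation among many nonlinear local errors. Our lower bound has to account for the masking of jumps by one another.

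Section 2 specifies the trend. Section 3 describes the estimator and states the rates, Section 4 deals with the bandwidth, and Section 5 contains the proofs.

## 2 A stochastic trend with jump innovations

Fix an integer $k\ge1$ and $R>0$. Let $B$ be the density of a sum of $k+1$ independent uniform variables on $[0,2R]$:
$$B(t)=\sum_{j=0}^{k+1}b_j(t-2Rj)_+^k,\qquad b_j=\frac{(-1)^j}{k!\,(2R)^{k+1}}\binom{k+1}{j}.\tag{2}$$
We set $b_j=0$ for other $j$. Put $K(x)=\prod_{i=1}^dB(x_i)$ and $K_u=K(\cdot-u)$. Up to a translation, $K$ is the kernel of Hyun et al. (2018). The trend is
$$\mu(x)=\int K(x-u)\,\Lambda(du),\qquad \Lambda(du)=\int y\,\{\mathcal N(du,dy)-du\,\nu(dy)\},\tag{3}$$
where $\mathcal N$ is a Poisson process with intensity $du\,\nu(dy)$. A point $(u,y)$ of $\mathcal N$ is called a jump of size $y$ at $u$. Only jumps in $U=[-2R(k+1),1]^d$ affect $D$.

If $\int y^2\nu(dy)=1$, then (3) has the same mean and covariance as the trend driven by a Brownian sheet. The two are equally natural spatial versions of a structural model with i.i.d. differences.

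## 3 Local spline regression and optimal rates

We first describe the estimator. It removes local polynomials from the data, fits a few translates of $K$ to what remains, and adds up the fitted translates. Below, $\|\cdot\|$ is the $L^2$ norm on the domain of the function concerned, and $\|g\|_n^2=n^{-1}\sum_i g(S_i)^2$. Let $L$ be the largest integer with $4RL<1$, and fix an integer $p\ge k$.

*Passing from sites to a function.* Let $P_l$ project $L^2[0,1]$ onto piecewise polynomials of degree at most $p$ on the dyadic intervals of length $2^{-l}$, and let $P_{-1}=0$. Let $V$ be the sum of the ranges of $\bigotimes_i(P_{l_i}-P_{l_i-1})$ over $|\mathbf l|=\sum_i l_i\le dl_0$. Here $l_0$ is chosen so that $a=2^{-l_0}$ satisfies $a^d\asymp n^{-1}\log^{d+2}n$. Let $\mathcal AZ\in V$ be the least squares fit to the data.

Let $G$ be the event that $\|g\|^2\le\|g\|_n^2\log n$ for all $g\in V$, and that every dyadic cube of side $a$ contains at most $na^d\log n$ sites. Outside $G$, all our estimators are set to zero.

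*Windows.* Take a bandwidth $h$ such that $2R/h$ is an integer. For $c=1,\dots,2R/h$, the windows of class $c$ are the slabs $I\times[0,1]^{d-1}$ with
$$I=ch+2Rl+[-2h,2h]\subset[0,1],\qquad l\in\mathbb Z.$$
Let $\Pi_c$ be the orthogonal projection that sets a function to zero outside these windows and, within each window, subtracts its best polynomial of degree $p$ in $x_1$ for each fixed $(x_2,\dots,x_d)$. Define
$$\Phi_c(u)=h^{-k-1/2}\,\Pi_cK_u,\qquad \Phi_c\lambda=\int\Phi_c(u)\,\lambda(du).$$
By (2), $\Phi_c$ vanishes outside $U_c=\{u\in U:\operatorname{dist}(u_1-ch,2R\mathbb Z)<2h\}$. Choose an $n^{-2}$-net of $U_c$ with $O(n^{2d})$ points, and let $\mathcal H_c$ be the span of $\Phi_c(u)$ over the net. Let $X_c$ be the projection of $h^{-k-1/2}\mathcal AZ$ onto $\mathcal H_c$.

*Local fits.* Take $\sigma>0$ and $\kappa=\sigma\log n$. For $x\in\mathcal H_c$, let $\hat\lambda_c[x]$ minimize
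$$\|x-\Phi_c\lambda\|^2+\kappa^2\,1\{\lambda\ne0\}\tag{4}$$
over signed measures with at most $L$ atoms, all in the net. This is a penalized criterion of the type studied by Birgé & Massart (2001). Ties are broken by a fixed ordering of the supports and by minimum norm, so that $\hat\lambda_c[-x]=-\hat\lambda_c[x]$.

*Assembly.* Let $\chi\ge0$ be smooth and supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. The functions $\chi_c(u)=\sum_{i\in\mathbb Z}\chi\{(u_1-ch-2Ri)/h\}$ sum to one. With independent standard Gaussian vectors $\zeta_c\in\mathcal H_c$, the estimator is
$$\hat\mu_h=\sum_c\mathbb E_\zeta\int\chi_c(u)K_u\;\hat\lambda_c[X_c+\sigma\zeta_c](du).\tag{5}$$

Our results use the following assumptions.

**(A1)** The sites are i.i.d., with a density on $D$ bounded away from zero and infinity.

**(A2)** The field $\varepsilon$ is Gaussian, and the spectral density of $\gamma$ lies between two positive multiples of $(1+|\omega|)^{-q}$, where $q>d$. Also $1\le N\le n^{1/d}$, and $\delta_i\sim N(0,\tau^2)$ with $\tau>0$.

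**(A3)** For some $\alpha\in(0,2)$ and $C<\infty$, we have $\nu(|y|>x)\le Cx^{-\alpha}$ for all $x>0$, and $\nu(dy)\ge C^{-1}y^{-1-\alpha}dy$ on $(0,1)$. All moments of $\nu$ of order at least two are finite.

**(A4)** The parameters $k$ and $R$ are known, and $(L+1)\alpha\ge2$.

Assumption (A2) covers the Matérn covariance of smoothness $(q-d)/2$. Assumption (A3) covers tempered stable innovations, and normal inverse Gaussian innovations with $\alpha=1$. The inequality in (A4) holds if $R\le\alpha/8$, or if $\alpha\ge1$ and $R<1/4$.

Fix a closed cube $D_0$ in the interior of $D$. The smallest possible error is
$$\mathcal R_n=\inf_{\hat\mu}\ \mathbb E\int_{D_0}\{\hat\mu(x)-\mu(x)\}^2dx,$$
where $\hat\mu$ may use full knowledge of the model. Only $N$ varies with $n$. We write $\ell_n$ for a fixed power of $\log n$, which may change from line to line. The notation $x_n\approx y_n$ means $y_n/\ell_n\le x_n\le\ell_ny_n$ for large $n$. Put
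$$q_\alpha=2k+1+2/\alpha,\qquad q_*=\min(q,q_\alpha).$$

**Theorem 1.** *Assume (A1)–(A4), and let $N$ be fixed. If $q>2k+1$, then*
$$\mathcal R_n\approx n^{-(1-\alpha/2)\{1-(2k+1)/q_*\}}.\tag{6}$$
*If $q\le2k+1$, then $\liminf_n\mathcal R_n>0$.*

**Remark 1.** The spectral density of $\mu$ is $O\{(1+|\omega|)^{-2k-2}\}$. For $2k+1<q\le2k+2$, the trend is therefore recovered even if the noise exceeds it by an arbitrarily large fixed factor at every frequency. If $d\ge2k+1$, it is recovered under every Matérn noise. For $d=k=2$ and $\alpha=1$, Matérn smoothness $5/2$ gives the rate $n^{-1/7}$. Smoothness $3/2$, which Hyun et al. (2018) use for their temperature data, lies exactly on the boundary $q=2k+1$.

For general $N$, let $m=N^d$ be the effective sample size. The precision of the data at frequency $\omega$ is of order
$$J(\omega)=\min\{n,\ m\max(1,\omega/N)^q\}.$$
Define
$$\kappa_n=\min_{\omega\ge1}\max\left\{\frac{\omega^{k+1/2}}{J(\omega)^{1/2}},\ \omega^{-1/\alpha}\right\},\qquad v_n=\kappa_n^{2-\alpha},\qquad \rho_n=\frac{\min\{mv_n,(mv_n)^{1/(2k+2)}\}}{m}.\tag{7}$$
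At resolution $1/\omega$, a jump must exceed the first entry of the maximum to stand out from the noise, and the second to stand out from other jumps. Thus $\kappa_n$ represents the smallest visible jump, and $v_n$ the variance of the invisible ones.

**Theorem 2.** *Assume (A1)–(A4). For large $n$, uniformly in $N$,*
$$\rho_n/\ell_n\le\mathcal R_n\le\ell_n\min\{v_n,\ m^{-1+1/q_\alpha}\}.\tag{8}$$
*Moreover, $\mathcal R_n\approx\rho_n$ in each of the following cases:*

*(a) $d=1$;*

*(b) $mv_n=O(1)$, in which case $\rho_n\asymp v_n$;*

*(c) $\kappa_n=m^{-1/(\alpha q_\alpha)}$, in which case $\rho_n=m^{-1+1/q_\alpha}$. This holds whenever $q\le2k+1$ or $m=n$.*

**Remark 2.** In case (c), the effective sample size does determine the rate. In case (b), it can even point in the wrong direction. If $2k+1<q<q_\alpha$ and $N$ is a small power of $n$, then
$$\mathcal R_n\approx\{n^{-1}(nN^{q-d})^{(2k+1)/q}\}^{1-\alpha/2},$$
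which increases with $N$. For $d\ge2$ outside (b) and (c), the bounds in (8) need not agree, and we do not determine the rate there.

**Theorem 3.** *Assume (A1)–(A3), and consider mean integrated squared error on $D_0$.*

*(i) Every estimator that is affine in $Z$, with coefficients depending on the sites, has error at least $C^{-1}m^{-(2k+1)/(2k+2)}$. The same bound holds for all estimators if $\Lambda$ is replaced by Gaussian white noise.*

*(ii) If a fixed class of deterministic trends contains $\{g+t:|t|\le t_0\}$ for some function $g$ and some $t_0>0$, then its minimax error is at least $C^{-1}m^{-1}$.*

**Remark 3.** Part (i) covers kriging, and local polynomials with nonrandom bandwidths. Part (ii) covers Hölder, Sobolev and Besov balls. Since $\sum_iB(t-2Ri)=1/(2R)$, it also covers the sums $\sum_jy_jK_{u_j}$ with $|y_j|\le1$ and a sufficiently large fixed number of terms. Thus a bounded number of arbitrarily placed jumps can be harder to handle than infinitely many randomly placed ones. The gain depends on (3) being the whole trend. An unknown intercept added to (3) would again be confounded with $\varepsilon$.

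## 4 Choosing the bandwidth from the data

Suppose that $N$ is fixed and $\nu$ is symmetric. The best bandwidth is of order $n^{-1/q_*}$, which involves the unknown $q$ and $\alpha$. We use the number of nonzero local fits to assess the error of (5), and then apply the intersection rule of Goldenshluger & Nemirovski (1997).

Take $p=\max(d,k+L+1)$, and consider the bandwidths $h=2R\,2^{-j}$ in $[n^{-1/(2k+1)},1/\log n]$. For each of them, compute (5) with
$$\sigma^2=\frac{\log^{d+5}n}{nh^{2k+1}},\qquad\kappa=\sigma\log n.$$
Let $\hat n(h)=\#\{c:\hat\lambda_c[X_c]\ne0\}$. Let $\mathcal B_h$ be the closed ball in $L^2(D_0)$ with center $\hat\mu_h$ and squared radius $\kappa^2\{1+\hat n(h)\}\log^6n$. Let $\hat h$ be the largest bandwidth for which $\bigcap_{h\le\hat h}\mathcal B_h$ is nonempty, and let $\hat\mu$ be the element of smallest norm in this intersection.

**Theorem 4.** *Assume (A1)–(A4), with $N$ fixed, $q>2k+1$ and $\nu$ symmetric. The estimator $\hat\mu$, which uses only the data, $k$, $R$ and $D_0$, satisfies*
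$$\int_{D_0}(\hat\mu-\mu)^2=O_p\big(\ell_n\,n^{-(1-\alpha/2)\{1-(2k+1)/q_*\}}\big).$$

## 5 Proofs

Throughout, $n$ is large, and constants do not depend on $n$, $N$ or $h$. A subscript $S$ denotes conditioning on the sites. For a Hilbert space valued variable, $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. We use three standard facts.

First, the variance of a linear functional of $\varepsilon$ is the supremum of its square over the unit ball of the reproducing kernel space of $\varepsilon$. By (A2), the norm of that space satisfies
$$\|g\|_\varepsilon^2\asymp N^d\|g\|^2+N^{d-q}|g|_{H^{q/2}}^2.\tag{9}$$

Second, let $p\ge q/2$. On a cube $Q$ of side $a$, in any dimension, $g$ can be approximated by a polynomial of degree $p$ with squared $L^2$ error at most $Ca^q|g|^2_{H^{q/2}(Q)}$. In dimension $d<q$, the squared uniform error is at most $Ca^{q-d}|g|^2_{H^{q/2}(Q)}$ (Dupont & Scott 1980, with Sobolev embedding).

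Third, consider a sum of independent positive semidefinite matrices of order $n^{O(1)}$, each of norm at most $t/\log^2n$. If its mean has smallest eigenvalue at least $t$, then the sum has smallest eigenvalue at least $t/2$ with probability $1-O(n^{-2})$. If its mean has largest eigenvalue at most $t$, then the sum has largest eigenvalue at most $2t$ with the same probability. This is the matrix Chernoff inequality (Tropp 2012).

For the upper bounds, take $p\ge\max(k,q/2)$ and $h\le h_0$, where
$$4h_0<\min\{2R,\ 1-4RL,\ \operatorname{dist}(D_0,\partial D)\}.$$
Each class then has at least $2L$ disjoint windows.

**Lemma 1.** *We have $P(G)=1-O(n^{-2})$ and $\mathbb E\,1_G\|\mathcal A\mu-\mu\|^2\le\ell_nn^{-3}$. On $G$, the conditionally Gaussian function $\xi=\mathcal A(\varepsilon+\delta)$ satisfies $\operatorname{Var}_S\langle\xi,\psi\rangle\le\ell_n\|\psi\|^2/m$ for all $\psi$. If each $\psi_c$ lies in the range of $\Pi_c$, then*
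$$\operatorname{Var}_S\sum_c\langle\xi,\psi_c\rangle\le s^2(h)\sum_c\|\psi_c\|^2,$$
*where*
$$s^2(h)=C\Big\{\min(N^{-d},h^qN^{q-d})+\frac{\log^{d+4}n}{n}\max(1,aN)^{q-d}\Big\}\le\frac{\ell_n}{J(1/h)}.$$

**Proof of Lemma 1:** Use the orthonormal tensor basis of piecewise polynomial wavelets (Alpert 1993). Level $\mathbf l$ has $O(2^{|\mathbf l|})$ elements, whose squares sum pointwise to $O(2^{|\mathbf l|})$. Over $V$, the squares therefore sum to $O(n/\log^3n)$. The matrix and binomial Chernoff inequalities give the bound on $P(G)$, as in Cohen et al. (2013). On $G$ we have $\|\mathcal Az\|^2\le\|z\|_n^2\log n$.

A univariate wavelet of positive level is orthogonal to $B(\cdot-u)$ unless its support contains a knot. Hence a basis element $\psi$ of level $\mathbf l$ satisfies
$$|\langle K_u,\psi\rangle|\le C2^{-(k+1/2)|\mathbf l|},\qquad \big|\{u:\langle K_u,\psi\rangle\neq0\}\big|\le C2^{-|\mathbf l|}.\tag{10}$$
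If $\mu_V$ is the projection of $\mu$ onto $V$, it follows that
$$\mathbb E\|\mu-\mu_V\|^2\le C\sum_{|\mathbf l|>dl_0}2^{-(2k+1)|\mathbf l|}\le\ell_nn^{-3}.$$
By (A1), the same holds for $\|\cdot\|_n$. The second assertion follows from $\mathcal A\mu-\mu=(\mathcal A-I)(\mu-\mu_V)$.

The space $V$ contains all piecewise polynomials of degree $p$ on the cubes of side $a$. Thus on $G$, for $\|g\|_\varepsilon\le1$,
$$\|(\mathcal A-I)g\|^2\le Ca^qN^{q-d}\log^2n.$$
This bounds the covariance operator of $(\mathcal A-I)\varepsilon$. The covariance operators of $\mathcal A\delta$ and $\varepsilon$ are bounded by $\tau^2n^{-1}\log n$ and $C/m$, respectively.

Finally, every point lies in at most five windows. Polynomial approximation in $x_1$ therefore gives
$$\sum_c\|\Pi_cg\|^2\le C\min(\|g\|^2,\ h^q|g|^2_{H^{q/2}}).$$
Now use (9) and the Cauchy–Schwarz inequality. □

In the next two lemmas, $A$ is one of two operators. The first is restriction to $D_0$, in which case we put $r=1$. The second, used only for $d=1$, is $A=r^{k+1/2}(I-P^{(r)})$ on $D_0$. Here $P^{(r)}$ projects onto piecewise polynomials of degree $k$ on $r\le C/h$ equal subintervals of $D_0$. Put $\Psi_c(u)=\chi_c(u)AK_u$ and $\Psi_c\lambda=\int\Psi_c\,d\lambda$.

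**Lemma 2.** *The norms $\|\Phi_c(u)\|$ and $\|\Psi_c(u)\|$ are uniformly bounded. Every signed measure $\lambda$ with at most $2L$ atoms in $U_c$ satisfies*
$$\|\Psi_c\lambda\|\le C\|\Phi_c\lambda\|.$$

**Proof of Lemma 2:** It suffices to treat $d=1$. For $d>1$, apply that case for each fixed $(x_2,\dots,x_d)$ and integrate.

Write the centers of the windows as $t_0+2Rl$, $l=1,\dots,w$, where $2L\le w\le1+1/(2R)$. Write $u=t_0+2Ri+hz$ with $|z|<2$, and split $\lambda$ accordingly into measures $\lambda_i(dz)$. Set
$$F_i(s)=\int(s-z)_+^k\,\lambda_i(dz),\qquad G_l=\sum_{i=-k}^{w}b_{l-i}F_i.$$
By (2), the function $\int B(t_0+2Rl+hs-u)\lambda(du)$ equals $h^kG_l(s)$ plus a polynomial of degree $k$, for $|s|\le2$. Let $\mathcal P_j$ denote the polynomials of degree at most $j$, and measure distances in $L^2[-2,2]$. Then
$$\|\Phi_c\lambda\|^2=\sum_{l=1}^w\operatorname{dist}^2(G_l,\mathcal P_p).\tag{11}$$
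In particular, $\Phi_c(u)$ is bounded.

The spline $G_l$ has at most $2L$ knots. It therefore equals some $Q\in\mathcal P_k$ on an interval $I$ of length at least $4/(2L+1)$. For any $P\in\mathcal P_p$, equivalence of norms on polynomials gives
$$\|P-Q\|\le C\|P-Q\|_{L^2(I)}\le C\|P-G_l\|.$$
Hence $\operatorname{dist}(G_l,\mathcal P_k)\le C\operatorname{dist}(G_l,\mathcal P_p)$.

The matrix $(b_{l-i})$ takes differences of order $k+1$. Its null vectors are thus polynomials of degree at most $k$, evaluated at $w+k+1$ points. A nonzero one has at least $w+1>2L$ nonzero entries, so any $2L$ columns are linearly independent. At most $2L$ of the $F_i$ are nonzero. Applying one of finitely many left inverses, in the quotient space $L^2/\mathcal P_k$, we obtain
$$\operatorname{dist}(F_i,\mathcal P_k)\le C\|\Phi_c\lambda\|,\qquad -k\le i\le w.$$
For any other $i$, the support of $K_u$ meets $D$ only within $4h$ of its boundary. Those atoms contribute nothing on $D_0$.

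Now $k!\,\lambda_i$ is the $(k+1)$st derivative of $F_i$ minus any element of $\mathcal P_k$. By Leibniz's rule, $\chi\lambda_i=\sum_{j=0}^{k+1}f_j^{(j)}$ in the sense of distributions, where each $f_j$ is supported in $(-1,1)$ and $\|f_j\|\le C\|\Phi_c\lambda\|$. The contribution of $\lambda_i$ to $\Psi_c\lambda$ is
$$\sum_{j=0}^{k+1}h^jA\int B^{(j)}(\cdot-t_0-2Ri-hz)f_j(z)\,dz.$$
For $j\le k$, (2) gives $\|AB^{(j)}(\cdot-u)\|\le Cr^j$, so the $j$th term has norm at most $C(hr)^j\|f_j\|$. The case $j=0$ also bounds $\Psi_c(u)$. Since $B^{(k+1)}$ is a finite combination of point masses, the last term has norm at most $C(hr)^{k+1/2}\|f_{k+1}\|$. As $hr\le C$, the lemma follows. □

**Lemma 3.** *Suppose that $h^{-2k-1}s^2(h)\le\sigma^2\le\ell_n$ and $h\le\kappa^\alpha$. Then*
$$\mathbb E\big[1_G\operatorname{Var}_S\{A(\hat\mu_h-\mu)\}\big]\le C\kappa^{2-\alpha}\log n.$$
*If $\nu$ is symmetric, then $\mathbb E_S(\hat\mu_h-\mu)=0$.*

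**Proof of Lemma 3:** The last assertion holds because $\hat\mu_h$ is an odd function of $Z$. For the first, work on $G$. The hypotheses imply $h^{-2k-1}\le n\ell_n$ and $\kappa\ge n^{-1/2}$.

Write $X_c=\theta_c+\xi_c+\beta_c$, the three terms arising from $\mu$, $\xi$ and $\mathcal A\mu-\mu$. By Lemma 1, the joint conditional covariance of $(\xi_c)_c$ is at most $\sigma^2I$. Put $F_c(x)=\Psi_c\hat\lambda_c[x]$.

Let $\Lambda'$ be $\Lambda$ with the compensator of the jumps with $|y|>\kappa$ removed. This changes $\mu$ by a nonrandom constant, which $\Pi_c$ annihilates. Hence $\Phi_c\Lambda'=\Phi_c\Lambda$, and $\sum_c\Psi_c\Lambda'-A\mu$ is nonrandom.

*Step 1: the error in one class.* Let $e_c=F_c(\theta_c+\xi_c+\sigma\zeta_c)-\Psi_c\Lambda'$. We claim that
$$\mathbb E_S\|e_c\|^2\le Ch\kappa^{2-\alpha}\log n.\tag{12}$$

Let $Y_1\ge Y_2\ge\cdots$ be the absolute sizes of the jumps in $U_c$ that exceed $\kappa$, followed by zeros. Since $|U_c|\le Ch$,
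$$P(Y_j>y)\le\{Ch\min(y^{-\alpha},y^{-2})\}^j/j!,\qquad y\ge\kappa.$$
For $j>L$ we have $j\alpha\ge2$, and integration gives $\mathbb EY_j^2\le\kappa^2(Ch\kappa^{-\alpha})^j\log n/j!$. Since $h\kappa^{-\alpha}\le1$, Minkowski's inequality yields
$$\mathbb E\Big(\sum_{j>L}Y_j\Big)^2\le Ch\kappa^{2-\alpha}\log n.$$

Let $\lambda_0$ consist of the jumps corresponding to $Y_1,\dots,Y_L$, moved to nearest points of the net. The maps $\Phi_c$ and $\Psi_c$ are $Ch^{-k-1/2}$-Lipschitz, so this rounding contributes a mean square $O(h/n)$. The compensated jumps with $|y|\le\kappa$ contribute at most $Ch\int_{|y|\le\kappa}y^2\nu(dy)\le Ch\kappa^{2-\alpha}$. Consequently,
$$\Gamma=\|\Phi_c(\Lambda'-\lambda_0)\|+\|\Psi_c(\Lambda'-\lambda_0)\|\quad\text{satisfies}\quad\mathbb E\Gamma^2\le Ch\kappa^{2-\alpha}\log n.$$

Let $|x|_*$ be the largest norm of a projection of $x$ onto the span of $2L$ vectors $\Phi_c(u)$ from the net. Put $W=|\xi_c+\sigma\zeta_c|_*$. There are polynomially many such spans, so a Gaussian union bound gives $\mathbb E_S\,W^21\{W>\kappa/2\}\le n^{-3}$.

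Let $\hat\lambda=\hat\lambda_c[\theta_c+\xi_c+\sigma\zeta_c]$ and $\Delta=\|\Phi_c(\hat\lambda-\lambda_0)\|$. Comparing the values of (4) at $\hat\lambda$ and $\lambda_0$,
$$\Delta^2\le2(W+\Gamma)\Delta+\kappa^2\big(1\{\lambda_0\ne0\}-1\{\hat\lambda\ne0\}\big).$$
Since $\Delta=0$ when both measures vanish, this implies
$$\Delta^2\le8\Gamma^2+4\kappa^21\{\lambda_0\ne0\}+8W^21\{W>\kappa/2\}.$$
We have $P(\lambda_0\ne0)\le Ch\kappa^{-\alpha}$, and Lemma 2 gives $\|e_c\|\le C\Delta+\Gamma$. This proves (12).

*Step 2: cancellation between classes.* Put $\bar F_c(x)=\mathbb E_\zeta F_c(x+\sigma\zeta_c)$ and $H=\sum_c\bar F_c(\theta_c+\xi_c)$. Gaussian integration by parts gives $\sigma\partial_i\bar F_c(x)=\mathbb E_\zeta\{\zeta_{ci}F_c(x+\sigma\zeta_c)\}$. By Bessel's inequality,
$$\sigma^2\sum_i\|\partial_i\bar F_c(x)\|^2\le\operatorname{Var}_\zeta F_c(x+\sigma\zeta_c).$$
The Gaussian Poincaré inequality for $(\xi_c)_c$ therefore yields
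$$\mathbb E_S\operatorname{Var}_S(H\mid\Lambda)\le\sum_c\mathbb E_S\|e_c\|^2.$$

Next, $\mathbb E_S(H\mid\Lambda)-A\mu$ differs from $\sum_c\mathbb E_S(e_c\mid\Lambda)$ by a nonrandom function. The $c$th summand depends only on the jumps in $U_c$, and $U_c$ meets at most six of the other sets $U_{c'}$. The variance of this sum is thus at most $7\sum_c\mathbb E_S\|e_c\|^2$. By (12),
$$\operatorname{Var}_S(H-A\mu)\le C\kappa^{2-\alpha}\log n.$$

*Step 3: the discretization error.* We compare $H$ with $A\hat\mu_h=\sum_c\bar F_c(\theta_c+\xi_c+\beta_c)$. Let $\|\beta\|^2=\sum_c\|\beta_c\|^2$. Lemma 1 gives $\mathbb E\,1_G\|\beta\|^2\le\ell_n\sigma^2n^{-2}$.

Adding $\beta$ amounts to shifting $\zeta$ by $\beta/\sigma$. Applying the Cauchy–Schwarz inequality to the likelihood ratio of this shift,
$$\|A\hat\mu_h-H\|^2\le\big(e^{\|\beta\|^2/\sigma^2}-1\big)\sum_c\mathbb E_\zeta\|e_c\|^2.$$
Together with (12), this handles the event $\|\beta\|\le\sigma$.

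The remaining part of $G$ has probability at most $\ell_nn^{-2}$. Lemma 2 gives $\|F_c(x)\|\le C|x|_*$, so
$$\|A\hat\mu_h-H\|\le C\sum_c\big(\|\theta_c\|+|\xi_c|_*+\sigma\mathbb E|\zeta_c|_*+\|\beta_c\|\big).$$
Each fixed moment of the first three terms is at most $\ell_n$. For $\theta_c$, this follows from the cumulant formula for Poisson integrals and Minkowski's inequality, since $\Phi_c(u)$ is bounded by $Ch^{-1/2}$ on windows of total volume $O(h)$. By Hölder's inequality and $h^{-1}\le\ell_nn^{1/3}$, the remaining part of $G$ contributes at most
$$\ell_nh^{-2}n^{-9/5}+\ell_nh^{-1}n^{-2}=o(1/n).$$
Since $\kappa^{2-\alpha}\ge1/n$, the lemma is proved. □

**Proof of Theorem 2, upper bounds:** Let $\omega_*$ attain the minimum in (7). Choose an admissible $h\asymp1/\omega_*$ with $h\le\min(h_0,1/\omega_*)$. Take $\sigma=\kappa_n\log^Cn$ with $C$ large. As $\kappa_n\le1$, Lemma 3 applies. The estimator $\check\mu=\hat\mu_h-\mathbb E_S\hat\mu_h$ therefore has error at most $\ell_nv_n$. The event that $G$ fails contributes only $O(n^{-2})$.

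Put $\omega_0=m^{1/q_\alpha}$. Since $J\ge m$, we have $\kappa_n\le\omega_0^{-1/\alpha}$. Hence
$$(mv_n)^{1/(2k+2)}\le\omega_0\le\kappa_n^{-\alpha}\le\omega_*.$$
If $d=1$ and $mv_n>1$, we may therefore take $r=\lceil(mv_n)^{1/(2k+2)}\rceil$ in Lemma 3. By Lemmas 1 and 3, the estimator $P^{(r)}\mathcal AZ+(I-P^{(r)})\check\mu$ has error at most
$$\ell_n\big(r/m+v_nr^{-2k-1}\big)\le\ell_n\rho_n.$$

For the remaining bound in (8), soft threshold the wavelet coefficients of $\mathcal AZ$ at $m^{-1/2}\log^Cn$, following Donoho & Johnstone (1994). This map is a contraction, so $\mathcal A\mu-\mu$ is negligible. By Lemma 1 and Gaussian tail bounds, the error is at most
$$\ell_n\sum_\psi\mathbb E\min(\langle\mu,\psi\rangle^2,m^{-1})+\ell_n/n.$$
For $\psi$ of level $\mathbf l\ne0$, split the jumps at $x=m^{-1/2}2^{(k+1/2)|\mathbf l|}$. The compensator of the larger jumps drops out because $\int\psi=0$. By (10), a larger jump affects the coefficient with probability at most $C2^{-|\mathbf l|}x^{-\alpha}$. The smaller jumps give it variance at most $Cm^{-1}2^{-|\mathbf l|}x^{-\alpha}$. Hence the sum above is at most
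$$\frac Cm\sum_{\mathbf l}\min\big\{2^{|\mathbf l|},\ m^{\alpha/2}2^{-\alpha(k+1/2)|\mathbf l|}\big\}\le\frac{\ell_n\omega_0}{m}.$$

In case (c), $\rho_n=\omega_0/m$. If $q\le2k+1$ or $m=n$, the first entry of the maximum in (7) is nondecreasing in $\omega$. Also $J(\omega_0)=m$, because $q\le2k+1$ forces $d<q_\alpha$ and so $\omega_0\le N$. The two entries thus cross at $\omega_0$, and (c) holds. □

**Proof of Theorem 2, lower bound:**

*Step 1: a periodic model.* Center $K$, and periodize it on a torus $\mathbb T$ of side $4RT\ge1+2R(k+1)$, with $T$ an integer. Define $\mu$ on $\mathbb T$ by (3). Its restriction to any translate of $D$ has the original law. Cover $\mathbb T$ by finitely many translates of $D_0$. Observe $\mu$ on each corresponding translate of $D$, with independent sites and noise. The Bayes risk on $\mathbb T$ in this experiment is at most $C\mathcal R_n$.

Let $e_j$, $j\in\mathbb Z^d$, be the real trigonometric product basis. Then
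$$K(x-u)=\sum_j\hat K_je_j(x)e_j(u),\qquad \hat K_j=\prod_{i=1}^d\Big\{\frac{\sin(\pi j_i/2T)}{\pi j_i/2T}\Big\}^{k+1}.$$
Put $g_j=\prod_i(1+|j_i|)^{-2k-2}$ and $J_j=J(|j|)$. We have $\hat K_j^2\le Cg_j$. We also have $\hat K_j^2\asymp g_j$ if $j=0$, or if every $j_i$ is an odd multiple of $T$.

The Fisher information for shifting $\mu$ in a direction $f=\sum_jf_je_j$ satisfies
$$\mathcal I(f)\le C\sum_jJ_jf_j^2.\tag{13}$$
Indeed, write $f=f'+f''$, where $f'$ contains the frequencies with $J_j<n$. In one copy of the experiment, the information given the sites is at most $\|\phi f'\|_\varepsilon^2+\tau^{-2}\sum_if''(S_i)^2$. Here $\phi$ is a fixed smooth cutoff equal to one on the observed cube. Now apply (9) and (A1).

For $0<v\le C$, let $E=\{0\}\cup\{j:vg_jJ_j\ge1\}$. Then
$$\sum_{j\in E}\frac{\hat K_j^2}{v^{-1}+g_jJ_j}\ge\frac{\min\{mv,(mv)^{1/(2k+2)}\}}{Cm}.\tag{14}$$
For bounded $mv$, the term $j=0$ suffices. For large $mv$, use those $j$ whose coordinates are odd multiples of $T$ with $1+|j_i|\le(mv)^{1/\{d(2k+2)\}}$. They belong to $E$ and satisfy $|j|\le CN$, so each contributes at least $1/(Cm)$. There are at least $C^{-1}(mv)^{1/(2k+2)}$ of them.

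*Step 2: a family of invisible jumps.* Let $x=\kappa_n(\log n)^{-(d+3)/\alpha}$. Fix a smooth density $\pi$ supported in $[1/2,1]$, with finite Fisher information. By (A3), $\nu(dy)\ge Mx^{-1}\pi(y/x)\,dy$ for $M=x^{-\alpha}/C$. Thus
$$\mu=\sum_iy_iK_{u_i}+\mu'',$$
where the $u_i$ form a Poisson process of intensity $M$, the $y_i/x$ are i.i.d. with density $\pi$, and $\mu''$ is independent of these. We reveal $\mu''$ and the $u_i$, which can only lower the risk.

Put $v=Mx^2$, so that $v_n/\ell_n\le v\le Cv_n$. Set $w_0=1$ and $w_j=\min(1,vg_jJ_j)$ for $j\ne0$. At most $C\omega\log^{d-1}(2\omega)$ indices have $\prod_i(1+|j_i|)\in[\omega,2\omega)$, and they satisfy $J_j\le CJ(\omega)$. By (7), every $\omega\ge1$ satisfies
$$\omega\le\kappa_n^{-\alpha}\qquad\text{or}\qquad J(\omega)\omega^{-2k-1}\le\kappa_n^{-2}.$$
Summing over dyadic $\omega$, and using $J\le n$ for $\omega>n$, we find
$$\sum_jw_j\le C\kappa_n^{-\alpha}\log^dn\le\frac{CM}{\log^3n},\qquad\sum_{|j|>n}w_j<1.\tag{15}$$

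*Step 3: changing one coefficient.* By (15), there are many more jumps than well observed coefficients. We use this to change one coefficient while holding the others in $E$ fixed. The argument is related to the random quadrature bounds of Bach (2017).

With probability tending to one, the number of points $u_i$ lies between $M|\mathbb T|/2$ and $2M|\mathbb T|$. Condition on this number, and apply the matrix Chernoff inequality to the vectors $(w_j^{1/2}e_j(u_i))_{|j|\le n}$. By (15), with probability tending to one, the sum of their outer products has largest eigenvalue at most $4M$, and its $E\times E$ block has smallest eigenvalue at least $M/4$.

Fix such a configuration and $j_0\in E$. For a real vector $z$, write $\hat z_j=\sum_iz_ie_j(u_i)$. Take the minimum norm solution of $\hat z_j=1\{j=j_0\}$, $j\in E$. It satisfies $|z|^2\le4/M$ and $\sum_{|j|\le n}w_j\hat z_j^2\le16$. Also $\hat z_j^2\le C$ for all $j$, so $\sum_jw_j\hat z_j^2\le C$. By (13),
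$$\mathcal I\Big(\sum_iz_iK_{u_i}\Big)\le C\big(g_{j_0}J_{j_0}+v^{-1}\big).$$
The prior information of $(y_i)$ in the direction $z$ is $Cx^{-2}|z|^2\le C/v$. The derivative of $\langle\mu,e_{j_0}\rangle$ in that direction is $\hat K_{j_0}$.

The van Trees inequality (Gill & Levit 1995) bounds the Bayes risk below by the squared derivative divided by the sum of these two informations. The risk for $\langle\mu,e_{j_0}\rangle$ is therefore at least $C^{-1}\hat K_{j_0}^2/(v^{-1}+g_{j_0}J_{j_0})$. Summing over $j_0\in E$ and using (14) gives $\mathcal R_n\ge\rho_n/\ell_n$. □

**Proof of Theorem 1:** For fixed $N$ we have $J(\omega)\asymp\min(n,\omega^q)$. If $q>2k+1$, the minimum in (7) is attained, up to constants, at $\omega=n^{1/q_*}$. Hence $\kappa_n^2\asymp n^{(2k+1)/q_*-1}$, and Theorem 2(b) gives (6).

Now let $q\le2k+1$. Choose a cube $U_1$ of side at most $R$ on which $\|K_u\|_{L^2(D_0)}$ is bounded below. Fix a small $x>0$, and reveal all jumps except those in $U_1\times[x/2,x]$. With fixed positive probabilities, the number of hidden jumps is zero or one. If $\mathcal R_n\to0$ along a subsequence, we could thus consistently test pure noise against noise plus $yK_u$, where $u$ is uniform on $U_1$ and $y\in[x/2,x]$ is independent of $u$. It suffices to bound the chi-square divergence of this testing problem uniformly in $n$. We use a second moment argument familiar from multiplicative chaos (Kahane 1985).

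The spectral density of $\varepsilon$ dominates $C^{-1}(1+\sum_i|\omega_i|^{2k+1})^{-1}$. The divergence can only increase if we observe the whole field with this smaller noise and no measurement error. Replace $K$ temporarily by $K^\eta$, with Fourier transform $\hat K(\omega)e^{-\eta|\omega|_1/2}$, where $0<\eta\le1$. One plus the divergence is then
$$\mathbb E\exp\{yy'\langle K_u^\eta,K_{u'}^\eta\rangle_0\}.$$
Here $(u',y')$ is an independent copy of $(u,y)$, and $\langle\cdot,\cdot\rangle_0$ is the reproducing kernel inner product of the smaller noise.

This inner product is a sum of $d+1$ products of univariate Fourier integrals. In each product, all factors are uniformly bounded except at most one. With $t=u_i-u_i'$, the exceptional factor is a constant multiple of
$$\int\frac{\sin^{2k+2}(R\omega)}{|\omega|}e^{-\eta|\omega|}\cos(\omega t)\,d\omega=-\sum_{|j|\le k+1}a_j\log\{\eta^2+(t+2Rj)^2\}.$$
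The $a_j$ are the Fourier coefficients of $\sin^{2k+2}$, and they sum to zero. Since $|t|\le R$, it follows that
$$|\langle K_u^\eta,K_{u'}^\eta\rangle_0|\le C+C\sum_i\big|\log|u_i-u_i'|\big|.$$
For $Cx^2<1$, the expectation is bounded uniformly in $\eta$. Return to the finite sample and let $\eta\downarrow0$. As $K^\eta\to K$ uniformly, Fatou's lemma gives the required bound. □

**Proof of Theorem 3:** The error of an affine estimator depends only on first and second moments, so in (i) we may take $\Lambda$ Gaussian. In the periodic model, the coefficients of $\mu$ are then independent, with variances $v\hat K_j^2$ for a constant $v$. The van Trees inequality, (13) and (14) prove (i).

For (ii), (13) shows that the information for a constant shift is at most $Cm$. Apply the van Trees inequality with a fixed smooth prior on $[-t_0,t_0]$. □

**Proof of Theorem 4:** Lemmas 1–3 use only the upper bound on the spectral density. We may therefore replace $q$ by $\min(q,2p)$, which exceeds $d$ and leaves $q_*$ unchanged.

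Consider the $O(\log n)$ bandwidths with $h\le n^{-1/q_*}$. They satisfy $s^2(h)\le Cn^{-1}\log^{d+4}n$ and $h\kappa^{-\alpha}\le(nh^{q_\alpha})^{\alpha/2}\le1$. Apply Lemmas 1 and 3, Markov's inequality and Gaussian tail bounds. With probability tending to one, all these bandwidths satisfy
$$\|\hat\mu_h-\mu\|_{L^2(D_0)}^2\le\kappa^{2-\alpha}\log^4n,\qquad\max_c\big(|\xi_c|_*+\|\beta_c\|\big)\le\kappa/2.\tag{16}$$

Under (16), a class is counted by $\hat n(h)$ only if $\|\theta_c\|\ge\kappa/2$. Splitting the jumps at $\kappa$ and using Chebyshev's inequality, this has probability at most $Ch\kappa^{-\alpha}$. Thus $\hat n(h)=O_p(\kappa^{-\alpha})$.

For a lower bound on $\hat n(h)$, suppose that $\kappa^{-\alpha}\ge\log^2n$. By (11), $\|\Phi_c(u)\|\ge C^{-1}$ on a subset of $U_c$ of measure at least $h/C$. Consider the event that:

- exactly one jump in $U_c$ has $|y|>\kappa$;
- this jump lies in that subset and has size greater than $C_1\kappa$;
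- the compensated smaller jumps contribute norm at most $C_2\kappa$ to $\Phi_c\Lambda$.

Choose $C_2$, and then $C_1$, large. By (A3), independence and Chebyshev's inequality, this event has probability at least $h\kappa^{-\alpha}/C$. Together with (16), it makes the projection of $X_c$ on $\Phi_c$ at the nearest net point exceed $\kappa$ in norm, so the class is counted. The events for every fourth class are independent. A binomial bound therefore gives $\hat n(h)\ge\kappa^{-\alpha}/C$ under (16), except with probability $o(1/n)$.

Consequently, with probability tending to one, $\kappa^{-\alpha}\le\{1+\hat n(h)\}\log^2n$ for all the bandwidths considered. By (16), $\mu$ then belongs to all their balls $\mathcal B_h$. If $h_*$ is the largest of these bandwidths, then $\hat h\ge h_*$, and both $\hat\mu$ and $\mu$ lie in $\mathcal B_{h_*}$. The squared radius of that ball is $O_p(\ell_nv_n)$. □
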